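\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\HS}{\mathrm{HS}}

\title{The order of the multicoding capacity of a calcium-based plasticity model at high weight precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synaptic plasticity depends on both the rate and the pattern of presynaptic firing. Hata et al.\ showed in a calcium-based model that inputs of equal rate can leave different weights, and asked how much the information beyond the rate contributes. Here we determine the order of this contribution at high precision, with the voltage factor of the NMDA current held constant as in their analysis. We consider $n$ synapses that differ at random in the first $d$ of five parameters: the calcium gain, the calcium decay time, and three NMDA kinetic constants. Their long-term mean weights are read to $b$ bits, with $b$ large. Except with probability exponentially small in $\min\{n,b^d\}$, the weights hold $b\min\{n,b^d\}$ bits about the law of a stationary input, up to constant factors. For inputs made of independent blocks of $k$ intervals from a fixed compact range, $d$ is replaced by $\min\{k,d\}$. Thus a large population differing in gain and decay time holds at most order $b$ bits about regular or gamma input, order $b^2$ about such renewal input, and order $b^3$ about general input. For $d\ge2$ the full order is attained with the rate and the joint law of any prescribed number of consecutive intervals held fixed. In the voltage-dependent model with a bounded potential below $27$~mV, we also prove that the exact mean weights, over a range of gains and all weak, slow background rhythms, determine the entire law of every stationary input.
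\end{abstract}

\section{Introduction}

Long-term potentiation and depression can be induced by changing the frequency of stimulation \cite{BCM} or the timing of spikes \cite{BiPoo}, and the two variables act jointly \cite{Sjostrom}. The calcium control hypothesis of Shouval et al.\ \cite{Shouval} explains both through the postsynaptic calcium concentration. Within this framework, mean calcium transients have been calculated \cite{Yeung}, the dependence of plasticity on spike pattern has been reproduced \cite{GB}, and the sensitivities to rate and to timing have been compared under irregular firing \cite{GWO}.

Hata et al.\ \cite{Hata} studied frequency-dependent plasticity under constant inter-spike intervals (ISIs), Poisson input and gamma input. They found that the long-term weight at a given rate varies with the input pattern, the calcium decay time and the background activity. They read this as support for multicoding, the simultaneous use of several neural codes, and left open the proportion in which the additional information takes part. A comparison of particular inputs cannot settle this. The pattern might add only one or two numbers to the rate, or it might account for almost everything that the weights can hold. To decide, one has to count the inputs that the weights can tell apart.

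Earlier capacity theories count other things. For synapses of limited precision, they count stored patterns or their lifetimes \cite{Barrett,Benna}. For driven dynamical systems, they count the functions of the recent input that can be read from the present state \cite{Dambre}. That quantity is reduced by noise \cite{Polloreno}, and memory can benefit from heterogeneous time constants \cite{Chakraborty}. The closest mathematical result is the classical entropy bound $\log^{d+1}(1/\varepsilon)$ for bounded analytic functions of $d$ variables \cite{KT}, which underlies instability results for inverse problems \cite{Mandache,KRS}. It gives only an upper bound here, since the weight profiles produced by spike trains might fill a very small part of that function class. We know of no earlier matching bounds for the information that calcium-controlled weights hold about input statistics.

In the present study we obtain such bounds in the limit of high weight precision. We use the exact weight equation and, as in the analytical part of \cite{Hata}, a constant voltage factor. First, we find the order of the capacity as a function of the number of synapses, their precision, the number of parameters in which they differ, and the length of the input patterns. Next, we show that, once the calcium gain and decay time both vary, this order is reached by inputs with identical rates and identical short-range interval statistics. Finally, we restore the voltage dependence, for a bounded potential, and show that exact weights under all weak, slow background rhythms determine the law of the input.

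\section{Results}

\subsection{Capacity as a function of population size, precision and heterogeneity}

The model is given by Eqs.~(\ref{eq:W})--(\ref{eq:Ca}). A synapse has five parameters, which we list in the order
\begin{equation}
h=H\tau_{Ca},\qquad \lambda=1/\tau_{Ca},\qquad \mu_f=1/\tau_f,\qquad \mu_s=1/\tau_s,\qquad I_f .
\label{eq:list}
\end{equation}
Here $H$ is the constant voltage factor, which is set by the level of background activity, and $\tau_{Ca}$ is the calcium decay time. The last three parameters describe the NMDA current. We call $h$ the gain. The parameters are admissible if $h,\lambda>0$, $\mu_f>\mu_s>0$ and $0<I_f<1$.

Let $\theta$ denote the first $d$ parameters, $1\le d\le5$, with the others fixed. A population consists of $n$ synapses whose parameters $\theta_1,\dots,\theta_n$ are drawn independently from a bounded density on a compact admissible box $\Theta\subset\mathbb R^d$. The case $d=2$ corresponds to the two sources of heterogeneity examined in \cite{Hata}.

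An \emph{input} is the law $P$ of a stationary spike train. It gives a synapse the long-term mean weight $\av{W}_P(\theta)$. Two inputs $P$ and $P'$ are \emph{distinguished at precision $b$} if
\[
\max_{i\le n}\bigl|\av{W}_P(\theta_i)-\av{W}_{P'}(\theta_i)\bigr|\ge2^{-b}.
\]
The capacity $\Capa(\mathcal M)$ for a class $\mathcal M$ of inputs is the base-two logarithm of the largest number of pairwise distinguished inputs in $\mathcal M$.

Fix $0<T_-<T_+<\infty$. For finite $k$, let $\mathcal M_k$ consist of the stationary trains formed by joining independent, identically distributed blocks of $k$ ISIs. The law of a block on $[T_-,T_+]^k$ is arbitrary. In particular, $\mathcal M_1$ consists of renewal trains. Let $\mathcal M_\infty$ be the class of all stationary trains, with no restriction on their ISIs.

\begin{theorem}\label{thm:cap}
Let $1\le d\le5$, $1\le k\le\infty$ and $r=\min\{k,d\}$. There are constants $c,C,b_0>0$, independent of $n$ and $b$, such that for all $n\ge1$ and $b\ge b_0$,
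\begin{equation}
c\,b\min\{n,b^{r}\}\ \le\ \Capa(\mathcal M_k)\ \le\ C\,b\min\{n,b^{r}\}.
\label{eq:law}
\end{equation}
The upper bound holds for every choice of $\theta_1,\dots,\theta_n\in\Theta$. The lower bound holds with probability at least $1-2^{-\min\{n,\,cb^r\}}$ over the population.
\end{theorem}

Equation~(\ref{eq:law}) has two regimes. Up to about $b^r$ synapses, a random population uses a fixed fraction of its $nb$ bits. Beyond that size, further synapses do not raise the order of the capacity. The pattern length $k$ and the heterogeneity $d$ enter symmetrically, and the smaller of the two sets the exponent.

\subsection{Contributions of the firing rate, the interval distribution and the serial pattern}

The three input families of \cite{Hata} reach only a small part of this capacity.

\begin{proposition}\label{prop:gamma}
Consider the constant-ISI inputs with ISI in $[T_-,T_+]$, together with the gamma inputs, including Poisson inputs, whose rate and shape lie in a compact subset of $(0,\infty)^2$. For $b\ge1$, the capacity for this class is at most $Cb$, for every population in $\Theta$ of any size.
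\end{proposition}

Table~\ref{tab} compares the classes. In a large population with $d=2$, renewal inputs reach a fraction of order $1/b$ of the total capacity. Changes of rate and of gamma shape reach a fraction of order at most $1/b^2$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Input class & Gain & Gain and decay time & All five parameters\\
 & ($d=1$) & ($d=2$) & ($d=5$)\\
\midrule
Constant-ISI, Poisson, gamma & $O(b)$ & $O(b)$ & $O(b)$\\
Renewal, $\mathcal M_1$ & $b^2$ & $b^2$ & $b^2$\\
Independent ISI pairs, $\mathcal M_2$ & $b^2$ & $b^3$ & $b^3$\\
All stationary trains, $\mathcal M_\infty$ & $b^2$ & $b^3$ & $b^6$\\
\bottomrule
\end{tabular}
\caption{Capacity in bits for large $b$ and $n\ge b^d$. The last three rows are exact orders, with the probability given in Theorem~\ref{thm:cap}.}
\label{tab}
\end{table}

The full order does not require any variation of the rate or of the ISI histogram.

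\begin{theorem}\label{thm:fixed}
Let $2\le d\le5$ and $m\ge1$. There are $c,b_0>0$ such that the following holds for all $n\ge1$ and $b\ge b_0$, with probability at least $1-2^{-\min\{n,\,cb^d\}}$. The population distinguishes pairwise at least
\[
2^{\,c\,b\min\{n,b^d\}}
\]
ergodic inputs that have ISIs in $[T_-,T_+]$, the same firing rate, and the same joint law of $m$ consecutive ISIs.
\end{theorem}

The lower bounds rest on one feature of the calcium trace. After a long ISI, calcium has a sharp minimum, whose depth depends on the preceding intervals. Synapses with different gains probe different calcium levels and so locate this minimum. Synapses with different kinetics weight the preceding intervals differently. We show that $r$ parameters resolve $r$ intervals in this way, each to about one part in $b$. This gives order $b^r$ independent combinations of pattern probabilities, each of which can be read to order $b$ bits.

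\subsection{Effect of rhythmic background activity}

We now let the voltage factor follow the membrane potential, measured in mV:
\begin{equation}
H(t)=G\,H_0\bigl(V_0(t)+U(t+\Phi)\bigr),\qquad H_0(V)=\frac{130-V}{1+e^{-0.062V}} .
\label{eq:full}
\end{equation}
Here $H_0$ is the voltage dependence used in \cite{Hata}, with calcium influx counted as positive, and $G>0$ is the NMDA conductance. The potential $V_0$ is any continuous process that is jointly stationary with the train and takes values in a compact subset of $(-\infty,27)$. It may depend on the train. One example is the sum of the resting potential, the excitatory postsynaptic potentials and the Poisson background of \cite{Hata}, clipped at $20$~mV.

The rhythm $U$ is a real periodic trigonometric polynomial, possibly with a constant term. Its phase $\Phi$ is uniform over a period and is independent of the train and of $V_0$.

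\begin{theorem}\label{thm:complete}
Fix admissible kinetic parameters, a nonempty open interval of positive conductances, $0<\varepsilon\le1$ and $\omega_0>0$. Suppose that two stationary spike trains, each with its own potential $V_0$ as above, give the same mean weight for every $G$ in the interval and every rhythm with $\sup|U|\le\varepsilon$ and angular frequencies at most $\omega_0$. Then the two trains have the same law.
\end{theorem}

The trains need not be renewal, mixing or refractory, and their spike times are continuous variables.

\section{Discussion}

Our findings are as follows. (1) With a constant voltage factor and at high precision, a random population has, with the stated probability, a capacity of order $b\min\{n,b^k,b^d\}$. (2) In a large population that varies in gain and decay time, renewal inputs with ISIs in a fixed compact range reach a vanishing fraction of the total. (3) Such a population attains the full order at a fixed rate and fixed short-range interval statistics. (4) With a bounded fluctuating potential, the exact weights over a range of conductances and all weak, slow rhythms determine the law of the input.

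These findings give multicoding a quantitative meaning in this model. They also suggest a function for the diversity of calcium decay times emphasized in \cite{Hata}. If synapses differ only in gain, serial patterns add nothing to the order of the capacity. A spread of decay times, however narrow, raises it from $b^2$ to $b^3$. The fluctuations of calcium are essential for this. For $d\le2$, the mean calcium at every synapse is its gain times one common number, so the mean calcium carries only $O(b)$ bits.

Theorem~\ref{thm:complete} gives background activity a different role. The rhythm is independent of the input and contains no information about it. However, the NMDA receptor multiplies the two signals, and the nonlinear plasticity rule then exposes the higher-order spectra of the input. No locking of the rhythm to the presynaptic spikes is needed.

There are three limitations. First, the capacity law is asymptotic, and we have not estimated its constants. Anatomical estimates of synaptic precision are near five bits \cite{Bartol}, and our theorems give no numerical prediction at that precision. They are therefore compatible with the rate having the largest effect on plasticity \cite{GWO}. Second, the weights are long-term means. The inputs in our lower bounds contain rare patterns, whose observation takes a time exponential in $b$. Third, we have not determined the capacity when the potential fluctuates. Theorem~\ref{thm:complete} is a uniqueness statement for exact weights and an infinite family of backgrounds.

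In conclusion, at high precision and with a constant voltage factor, the amount that a large population of these synapses can hold about its input is set by the number of parameters in which they differ. Once gain and decay time both vary, almost all of this capacity requires serial dependence between intervals.

\section{Materials and methods}

\subsection{Model}

A spike train is a stationary, locally finite, simple point process on $\mathbb R$ that is almost surely nonempty. Let $A(t)$ be the time since the last spike at or before $t$. Following \cite{Shouval,Hata}, the weight obeys
\begin{equation}
\frac{dW}{dt}=\eta(Ca)\,[\Omega(Ca)-W],
\label{eq:W}
\end{equation}
where
\begin{equation}
\eta(y)=\left[\frac{p_1}{p_2+y^3}+p_4\right]^{-1},\qquad
\Omega(y)=\frac14+\frac1{1+e^{-\beta(y-\alpha_2)}}-\frac{1/4}{1+e^{-\beta(y-\alpha_1)}} .
\label{eq:rule}
\end{equation}
We allow any $p_1,p_2,p_4,\beta>0$ and $0<\alpha_1<\alpha_2$, which includes the values in \cite{Hata}. Each spike restarts the NMDA current, so that
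\begin{equation}
\frac{dCa}{dt}=H\,g(A(t))-\lambda\,Ca,\qquad g(a)=I_fe^{-\mu_fa}+(1-I_f)e^{-\mu_sa}.
\label{eq:Ca}
\end{equation}
Except in Section~\ref{sec:rhythm}, $H$ is constant in time (Assumption~1 of \cite{Hata}), and we treat it as a parameter of the synapse. We take the unique solutions that are bounded on $\mathbb R$. Angular brackets denote expectation, and $\av W=\av{W(0)}$. For an ergodic input this is also the time average of the weight.

Write $\theta=(h,\kappa)$, where $\kappa$ collects the $d-1$ varying kinetic parameters and ranges over a box $\Theta'$. Then $Ca=hx$, where
\begin{equation}
x(t)=\lambda\int_0^\infty e^{-\lambda s}g(A(t-s))\,ds\in(0,1),\qquad x'=\lambda\,(g(A)-x).
\label{eq:x}
\end{equation}
If all ISIs are at most $T_+$, then $x\ge x_-:=\min_{\Theta'}g(T_+)>0$. Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $b$ or the input.

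\subsection{Results used from the literature}

\noindent\textbf{(F1) Polynomial approximation} (Bernstein and Jackson; see \cite{Trefethen}). If $F$ is holomorphic and $|F|\le1$ on a fixed complex neighborhood of a real box, then its tensor Chebyshev coefficients satisfy $|F_\alpha|\le Ce^{-c|\alpha|}$. A smooth function on $[0,1]$ is uniformly approximated to $O(N^{-3})$ by polynomials of degree $N$. A polynomial of degree $N$ bounded by $1$ on $[0,1]$ is bounded by $e^{CN}$ on the disc $|y|\le2$.

\medskip\noindent\textbf{(F2) Oscillatory integral operators} (H\"ormander \cite{Hormander}). Let $\phi(\zeta,w)$ be real and smooth near a product of two compact boxes in $\mathbb R^r$, with $\det\partial_\zeta\partial_w\phi\ne0$ there. Then the operator with kernel $e^{iN\phi}$ between the $L^2$ spaces of the boxes has norm at most $CN^{-r/2}$ for $N\ge1$.

\medskip\noindent\textbf{(F3) Propagation of smallness.} Let $\mathcal V\subset\mathbb C^d$ be open and connected and contain $\Theta$. Let $\mathcal Y\subset\mathcal V$ be compact, and let $v>0$. There are $C>0$ and $\gamma\in(0,1)$ such that
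\[
\sup_{\mathcal Y}|F|\le C\,\Bigl(\sup_{\mathcal V}|F|\Bigr)^{1-\gamma}\Bigl(\sup_E|F|\Bigr)^{\gamma}
\]
for every bounded holomorphic $F$ on $\mathcal V$ and every measurable $E\subset\Theta$ of volume at least $v$. When $\mathcal Y$ is a small real ball containing a fixed share of $E$, this is the estimate of Vessella \cite{Vessella}, as stated in \cite[Theorem~4]{AEWZ}. A finite cover of $\Theta$ provides such a ball. The two-constants theorem, applied in each variable, passes from the ball to a complex polydisc. A finite chain of three-circle inequalities then reaches $\mathcal Y$.

\subsection{Analytic continuation of the mean weight}

In this subsection, $x$ may be any continuous stationary process with values in $(0,1]$, and $Ca=hx$. Solving Eq.~(\ref{eq:W}) by variation of constants and using stationarity gives
\begin{equation}
\av W=\av{\Omega(hx(0))\,K_0(h)},\qquad
K_t(h)=\eta(hx(t))\int_t^\infty\exp\left(-\int_t^v\eta(hx(s))\,ds\right)dv .
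\label{eq:mean}
\end{equation}
We extract information from this formula through the complex poles of the sigmoid. Fefferman used such poles to identify neural networks from their outputs \cite{Fefferman}.

Let $\mathcal O\subset\mathbb C$ be the open set on which $\Omega$ and $\eta$ are holomorphic and $\operatorname{Re}\eta>0$. It contains $[0,\infty)$. Since
\[
\eta(y)=\frac1{p_4}\,\frac{y^3+p_2}{y^3+p_2+p_1/p_4},
\]
we have $\operatorname{Re}\eta(y)>0$ whenever $y^3$ is outside the closed disc with diameter $[-p_2-p_1/p_4,\,-p_2]$. This disc lies in the open left half-plane, and $\eta\to1/p_4$ at infinity. Hence $|\eta|\le C$ and $\operatorname{Re}\eta\ge c$ on a closed sector $\Sigma_0$ with vertex $0$ around the positive imaginary axis.

The poles of $\Omega$ are $\alpha_1+i\pi(2j+1)/\beta$ and $\alpha_2+i\pi(2j+1)/\beta$, for $j\in\mathbb Z$. Those of the second family have residue $1/\beta$. The ray from $0$ through one of them contains another pole only if $(2j+1)\alpha_1/\alpha_2$ is an odd integer. This cannot happen for two consecutive $j$, because $0<2\alpha_1/\alpha_2<2$. There are therefore arbitrarily large poles $z$ of the second family with the following property. The point $z$ is interior to a closed sector $\Sigma$ that contains no other pole and that lies, apart from its vertex $0$, in the interior of $\Sigma_0\cap\{\operatorname{Re}y\ge0\}$.

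For such a pole, let $\Gamma_R$ be the positively oriented boundary of $\{h\in\Sigma:|z|/2\le|h|\le R\}$, and put
\begin{equation}
\Lambda_t=K_t\bigl(z/x(t)\bigr)=\eta(z)\int_t^\infty\exp\left(-\int_t^v\eta\Bigl(\frac{z\,x(s)}{x(t)}\Bigr)ds\right)dv .
\label{eq:Lambda}
\end{equation}
For each path, $K_0$ is bounded on $\Sigma_0$ and holomorphic in its interior. If $R>|z|/x(0)$ and $\varphi$ is entire, the residue at $h=z/x(0)$ gives
\begin{equation}
\frac{\beta z}{2\pi i}\oint_{\Gamma_R}\Omega(hx(0))\,K_0(h)\,\varphi(z/h)\,\frac{dh}{h}=\varphi(x(0))\,\Lambda_0 .
\label{eq:res}
\end{equation}
By dominated convergence, $\Lambda_t\to1$ boundedly as $|z|\to\infty$. The convergence is uniform over paths with $x\ge x_-$.

\begin{lemma}\label{lem:moments}
The values of $\av W$ for $h$ in any nonempty open interval of $(0,\infty)$ determine all moments of $x(0)$.
\end{lemma}

\begin{proof}
Equation~(\ref{eq:mean}) defines a holomorphic function on the open star-shaped set of those $h$ for which the segment $[0,h]$ lies in $\mathcal O$. This set contains the positive axis and the unbounded contour $\Gamma_\infty$. The data therefore determine $\av W$ on $\Gamma_\infty$.

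Take $\varphi(y)=y^j$ with $j\ge1$ in Eq.~(\ref{eq:res}). The function $\Omega$ is bounded on $\Sigma$ outside any neighborhood of $z$. Thus, for each path, the integral over the outer arc tends to zero as $R\to\infty$. On $\Gamma_\infty$, the integrand is $O(|h|^{-j-1})$ uniformly over paths. Taking expectations shows that $\av{x(0)^j\Lambda_0}$ is determined. Now let $|z|\to\infty$.
\end{proof}

From now on we fix $z$ so large that $|\Lambda_t-1|\le1/2$ for all paths with $x\ge x_-$. We also fix $R>|z|/x_-$ and write $\Gamma=\Gamma_R$.

\begin{lemma}\label{lem:hol}
Let $x$ be given by Eq.~(\ref{eq:x}). The functions $\av W_P(\theta)$, $P\in\mathcal M_\infty$, are holomorphic and uniformly bounded on a common complex neighborhood of $\Theta$. For inputs with ISIs at most $T_+$, the same holds on a connected open set $\mathcal V$ containing $\Theta$ and $\Gamma\times\Theta'$.
\end{lemma}

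\begin{proof}
By Eq.~(\ref{eq:x}), $x(t)$ is holomorphic in $\kappa$ near $\Theta'$, with derivatives bounded uniformly in $t$ and in the train. Equation~(\ref{eq:mean}) is holomorphic and uniformly bounded wherever all values $hx(t)$ stay in a fixed compact subset of $\mathcal O$. This proves the first statement.

For the second, let $\mathcal G$ be the union of $\Gamma$, a real segment $[0,h_{\max}]$ containing all gains in $\Theta$, and a segment joining $0$ to $\Gamma$ along an edge of $\Sigma$. This set is compact and connected, and $hy\in\mathcal O$ for $h\in\mathcal G$ and $y\in[x_-,1]$. Take for $\mathcal V$ a thin neighborhood of $\mathcal G\times\Theta'$.
\end{proof}

\subsection{Derivation of the upper bounds}

We first note that the dynamics forget their initial state. Fix $\theta\in\Theta$, and consider two solutions with the same $A(t)$ for $t\ge0$. Allow complex initial values, with $W$ bounded and $x$ within a small distance $\rho$ of $[0,1]$. This neighborhood of $[0,1]$ is invariant, so $hx$ stays in a compact convex subset of $\mathcal O$. The difference of the two values of $x$ decays as $e^{-\lambda t}$. The difference $\Delta$ of the weights then satisfies $\Delta'=-\eta\Delta+O(e^{-\lambda t})$ with $\operatorname{Re}\eta\ge c$. Hence
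\begin{equation}
|\Delta(t)|\le Ce^{-ct}.
\label{eq:forget}
\end{equation}

Let $B_0,B_1,\dots\in[T_-,T_+]^\ell$ be successive blocks of $\ell$ ISIs, numbered backward in time. Let $Q(B_0,B_1,\dots)$ be the integral of $W$ over the block $B_0$, and let $|B_0|$ be the duration of that block. If the blocks are independent with a common law, the Palm inversion formula gives
\begin{equation}
\av W=\av Q/\av{|B_0|}.
\label{eq:palm}
\end{equation}

\begin{lemma}\label{lem:memory}
For each $\ell$ there is $q<1$ such that, uniformly in $\theta\in\Theta$ and in the blocks:
\begin{enumerate}
\item[(i)] changing all blocks $B_j$ with $j\ge J$ changes $Q$ by at most $Cq^J$;
\item[(ii)] as a function of $B_j$ alone, $Q$ extends holomorphically to a fixed complex neighborhood of $[T_-,T_+]^\ell$, on which any two of its values differ by at most $Cq^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Eq.~(\ref{eq:forget}), since each block lasts at least $\ell T_-$. For (ii), suppose that $x=x_0$ at a spike. At age $a$ the value of $x$ is
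\[
e^{-\lambda a}x_0+\lambda\int_0^ae^{-\lambda(a-s)}g(s)\,ds,
\]
which is entire in $(a,x_0)$. Give the intervals of $B_j$ complex lengths close to $[T_-,T_+]$, and integrate along straight segments. Then $x$ stays within $\rho$ of $[0,1]$, and $W$ solves a linear equation with bounded holomorphic coefficients. The state at the end of $B_j$ and the integral of $W$ over $B_j$ are thus bounded and holomorphic. Apply Eq.~(\ref{eq:forget}) to the later blocks.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cap}]
Since $0<\Omega<5/4$, every mean weight lies in $(0,5/4)$. Hence $\Capa\le n(b+2)$.

Next we use the argument of \cite{KT}. By Lemma~\ref{lem:hol} and (F1), the Chebyshev terms of $\av W_P(\theta)$ of degree above $Cb$ sum to at most $2^{-b-2}$. Round each of the $O(b^d)$ other coefficients to a grid of mesh $2^{-Cb}$. Inputs with the same rounded coefficients are not distinguished. Hence $\Capa(\mathcal M_\infty)\le Cb^{d+1}$.

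Finally, let $k<\infty$, and take two block laws $\nu,\nu'$ on $[T_-,T_+]^k$. Replacing the law of one block at a time gives
\[
\av Q_\nu-\av Q_{\nu'}=\sum_{j\ge0}\int F_j\,d(\nu-\nu').
\]
Here $F_j$ is the average of $Q$ over the other blocks, minus a constant. By Lemma~\ref{lem:memory}, it is holomorphic and bounded by $Cq^j$ on a fixed neighborhood of the box. Let $e_\alpha$ be the tensor Chebyshev polynomials of the box. Equation~(\ref{eq:palm}) and (F1) give
\begin{equation}
\sup_\Theta\bigl|\av W_\nu-\av W_{\nu'}\bigr|\le C\sum_{\alpha\in\mathbb N^k}e^{-c|\alpha|}\left|\int e_\alpha\,d(\nu-\nu')\right|.
\label{eq:blocks}
\end{equation}
Rounding the $O(b^k)$ moments $\int e_\alpha\,d\nu$ with $|\alpha|\le Cb$ yields $\Capa(\mathcal M_k)\le Cb^{k+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
By Eq.~(\ref{eq:blocks}), the mean weight under constant-ISI input is Lipschitz in the ISI. For gamma input, the laws of the ISI and of $A(0)$ are Lipschitz in total variation as functions of the rate and shape. Take two parameter pairs at distance $\delta\le1$. Couple the two values of $A(0)$, and then the earlier ISIs one at a time. The expected number of ISIs that meet $[-L,0]$ is $O(1+L)$, so the age processes agree there except with probability $C(1+L)\delta$. Equation~(\ref{eq:forget}) with $L=C\log(1/\delta)$ shows that the mean weights differ by at most $C\delta^{1/2}$. Both bounds are uniform on $\Theta$. It therefore suffices to specify the input parameters to $O(b)$ bits.
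\end{proof}

\subsection{Derivation of the lower bounds}

Fix $T_*\in(T_-,T_+)$, an integer $1\le r\le d$, and a block length $\ell\ge r$. A \emph{regular block} consists of $\ell$ intervals of length $T_*$. In a \emph{motif}, the intervals at $r$ prescribed positions are replaced by $w=(w_1,\dots,w_r)$. These free intervals are numbered backward in time, and $w_1$ is the last interval of the block.

\subsubsection{The calcium minimum produced by a motif}

Insert one motif into an otherwise regular train, so that it ends at time $0$. Put $X(\kappa,w)=x(0)$. We vary only $\kappa_1,\dots,\kappa_{r-1}$, and freeze the other coordinates of $\kappa$ at interior values of $\Theta'$.

\begin{lemma}\label{lem:motif}
There are a compact $r$-dimensional box $\mathcal W\subset(T_-,T_+)^r$, a compact $(r-1)$-dimensional box $\mathcal K\subset\Theta'$, a time $t_0\in(0,T_-)$ and a smooth function $\chi$ such that, throughout $\mathcal K\times\mathcal W$:
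\begin{enumerate}
\item[(i)] $x'\le-c$ on $[-t_0,0)$ and $x'\ge c$ on $(0,t_0]$; moreover, $\chi=1$ near $x(0)$, and $\chi=0$ near $x(t)$ for $|t|\ge t_0$;
\item[(ii)] the $r\times r$ matrix with rows $\bigl(\partial_{w_j}X,\ \partial_{\kappa_1}\partial_{w_j}X,\dots,\partial_{\kappa_{r-1}}\partial_{w_j}X\bigr)$ is invertible.
\end{enumerate}
For all large $J$, part (i) also holds on a period centered at $0$ when the motif is repeated once every $J$ blocks.
\end{lemma}

\begin{proof}
Between spikes, as a function of the age $a$,
\begin{equation}
(e^{\lambda a}x')'=\lambda e^{\lambda a}g'(a)<0 .
\label{eq:slope}
\end{equation}
In the regular train, $x$ has the same value $x_*$ at all spikes, and $x'=\lambda(1-x_*)>0$ just after each one. By Eq.~(\ref{eq:slope}), $x$ rises and then falls in each interval. Thus $x\ge x_*$, and $x'$ stays negative if an interval is prolonged.

Take $w=(w_1,T_*,\dots,T_*)$ with $T_*<w_1<T_+$, and any interior $\kappa$. Then $x$ decreases to $X<x_*$ at time $0$, with $x'(0-)<0<x'(0+)$. For $t>0$, comparison with the regular solution gives $x(t)\ge x_*-(x_*-X)e^{-\lambda t}$. So for small $t_0$ the slope bounds hold, and $\inf_{|t|\ge t_0}x(t)>X$. Let $\chi$ fall from $1$ to $0$ strictly between these two levels. A small change of $(\kappa,w)$ changes $x$ and $x'$ uniformly little on corresponding intervals. The same is true of other motifs placed far away. This proves (i) near the chosen point, and also the last assertion.

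For $r=1$, the matrix in (ii) is the number $x'(0-)\ne0$. Let $r\ge2$, so that $\kappa_1=\lambda$. The determinant is real analytic on the connected set of all $w\in(0,\infty)^r$ and all admissible $\kappa_1,\dots,\kappa_{r-1}$. It suffices to show that it is not identically zero, since it is then nonzero at points arbitrarily close to the chosen one.

Let $S_j$ be the time from the end of the $j$-th free interval to time $0$. Let $x_j$ be the value of $x$ at the start of that interval, and $v_j$ the slope at its end. By Eqs.~(\ref{eq:x}) and (\ref{eq:slope}),
\[
\partial_{w_j}X=e^{-\lambda S_j}v_j,\qquad
v_j=\lambda(1-x_j)e^{-\lambda w_j}+\lambda\int_0^{w_j}e^{-\lambda s}g'(w_j-s)\,ds .
\]
As $\lambda\to\infty$, the value $x_j$ and its $\kappa$-derivatives stay bounded. Hence $v_j\to g'(w_j)$, $\partial_\lambda v_j\to0$, and $\partial_{\kappa_i}v_j\to\partial_{\kappa_i}g'(w_j)$ for $i\ge2$. Row $j$ of the matrix, multiplied by $e^{\lambda S_j}$, therefore tends to the first $r$ entries of
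\[
\bigl(g'(w_j),\ -S_jg'(w_j),\ \partial_{\mu_f}g'(w_j),\ \partial_{\mu_s}g'(w_j),\ \partial_{I_f}g'(w_j)\bigr).
\]
Let $\Delta_j$ be the leading $j\times j$ minor of the limit matrix. Since $S_1=0<S_2$, we have $\Delta_2=-S_2\,g'(w_1)g'(w_2)\ne0$.

The four functions $g'$, $\partial_{\mu_f}g'$, $\partial_{\mu_s}g'$ and $\partial_{I_f}g'$ are linearly independent. Indeed, only the second contains $ae^{-\mu_fa}$, only the third contains $ae^{-\mu_sa}$, and the remaining two are not proportional. Now $S_j$ depends only on $w_1,\dots,w_{j-1}$, so $w_j$ enters $\Delta_j$ only through its last row. For $j\ge3$, expansion along that row expresses $\Delta_j$ as a linear combination of the first $j-1$ of the four functions, evaluated at $w_j$. The last coefficient is $\Delta_{j-1}$. By induction, $\Delta_r$ is not identically zero, and hence neither is the determinant in (ii).
\end{proof}

\subsubsection{Resolution of motifs by the weights}

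Choose $J=\lceil C_0b\rceil$, with $C_0$ so large that $q^J\le2^{-b}$. Put $N=\lfloor\sigma b\rfloor$, where the small constant $\sigma>0$ will be fixed in the proof of Lemma~\ref{lem:resolve}. The constants $C_1,C_2,c_1,M_0$ and $\gamma$ below do not depend on $\sigma$. The threshold $b_0$ may depend on it.

Let $D(\theta;w)$ be the integral of $W$ over one period of the train that repeats the motif $w$ once every $J$ blocks, the other blocks being regular. Apply Lemma~\ref{lem:hol} and Eq.~(\ref{eq:res}) to this train with a uniform phase. Then $D$ is holomorphic on $\mathcal V$, it satisfies $|D|\le CJ$ there, and
\begin{equation}
\frac{\beta z}{2\pi i}\oint_\Gamma D(h,\kappa;w)\,\varphi(z/h)\,\frac{dh}h=\int_{\rm period}\varphi(x(t))\,\Lambda_t\,dt .
\label{eq:resD}
\end{equation}

We evaluate the right side for an oscillating test function. Write $\Lambda_t=\eta(z)F(t,x(t))$, where $F(t,y)$ is the integral in Eq.~(\ref{eq:Lambda}) with the denominator $x(t)$ replaced by $y$. The $y$-derivatives of $F$ are bounded for $y\in[x_-,1]$, and $\partial_tF=\eta(zx(t)/y)F-1$. Thus $\Lambda_t$ has two uniformly bounded derivatives on each of $[-t_0,0)$ and $(0,t_0]$. By Lemma~\ref{lem:motif}(i), two integrations by parts on each side of $0$ give, for $\xi\in[1,2]$,
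\begin{equation}
\int_{\rm period}\chi(x)\,e^{iN\xi x}\Lambda_t\,dt=\frac{i\,a_J}{N\xi}\,e^{iN\xi x(0)}+O(N^{-2}),\qquad
a_J=\Lambda_0\left[\frac1{x'(0+)}-\frac1{x'(0-)}\right].
\label{eq:kink}
\end{equation}
Here $x(0)=X(\kappa,w)+O(e^{-cJ})$. As $J\to\infty$, the amplitude $a_J$ converges uniformly to its value $a(\kappa,w)$ for a single motif. This limit is continuous. It is nonzero because $|\Lambda_0-1|\le1/2$ and the two slopes have opposite signs. Shrink $\mathcal K$ and $\mathcal W$, once and for all, so that $|a/a_0-1|\le1/16$ for some constant $a_0\ne0$.

By (F1), choose a polynomial $\chi_N$ of degree $N$ within $O(N^{-3})$ of $\chi$ on $[0,1]$. Define
\[
\varphi_\xi(y)=\chi_N(y)\,e^{iN\xi y},\qquad
\Psi(\xi,\kappa;w)=\frac{N\xi}{i\,a_0}\int_{\rm period}\varphi_\xi(x(t))\,\Lambda_t\,dt .
\]
The replacement of $\chi$ by $\chi_N$ contributes $O(J/N^2)$ to $\Psi$. For large $b$, Eq.~(\ref{eq:kink}) therefore gives $|\Psi-e^{iN\xi X}|\le1/8$.

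Divide each side of $\mathcal W$ into $M=M_0N$ equal parts, and let $\bar w$ be the center of the cell containing $w$. If the integer $M_0$ is a large enough constant, then
\begin{equation}
\bigl|\Psi(\xi,\kappa;\bar w)-e^{iN\xi X(\kappa,w)}\bigr|\le\tfrac14
\qquad\text{on }[1,2]\times\mathcal K\times\mathcal W .
\label{eq:close}
\end{equation}
Give $\mathcal W$ and $[1,2]\times\mathcal K$ their uniform probability measures. Let $\mathcal S$ be the $M^r$-dimensional space of real functions on $\mathcal W$ that are constant on cells. For $u\in\mathcal S$, put
\[
D_u(\theta)=\int_{\mathcal W}D(\theta;\bar w)\,u(w)\,dw .
\]
The next lemma shows that a random synapse can still respond to a change in the motif distribution after order $b^r$ linear constraints have been imposed on it. Quantitative continuation is used in a related way in \cite[Appendix~C]{KRS} to bound singular values from below.

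\begin{lemma}\label{lem:resolve}
There are $c_1,\sigma>0$ such that the following holds for large $b$. Every subspace $\mathcal L\subset\mathcal S$ of codimension at most $c_1N^r$ contains a function $u$ with $\|u\|_\infty\le1$ for which a random synapse $\theta$ satisfies
\[
\Pr\bigl(|D_u(\theta)|<2^{-b/8}\bigr)\le\tfrac1{16}.
\]
The function $u$ can be chosen measurably in $\mathcal L$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ and $\mathcal T$ be the integral operators with kernels $\Psi(\xi,\kappa;\bar w)$ and $e^{iN\xi X(\kappa,w)}$. They map real $L^2(\mathcal W)$ into complex $L^2([1,2]\times\mathcal K)$. By Eq.~(\ref{eq:close}), their Hilbert--Schmidt norms satisfy
\[
\|\mathcal B-\mathcal T\|_{\HS}\le\tfrac14,\qquad\|\mathcal B\|_{\HS}\ge\tfrac34 .
\]
The mixed Hessian of the phase $\xi X$ has determinant $\xi^{r-1}$ times that in Lemma~\ref{lem:motif}(ii). By (F2), $\|\mathcal T\|\le C_1N^{-r/2}$. Set $c_1=(4C_1)^{-2}$.

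Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal L$ and onto its orthogonal complement in $\mathcal S$. Then
\[
\|\mathcal B\Pi'\|_{\HS}\le(c_1N^r)^{1/2}\,\|\mathcal T\|+\tfrac14\le\tfrac12 .
\]
Since $\mathcal B$ vanishes on $\mathcal S^\perp$, it follows that $\|\mathcal B\Pi\|_{\HS}^2\ge\frac9{16}-\frac14>\frac14$. The $M^r$ normalized cell indicators form an orthonormal basis of $\mathcal S$. One of them, $e$, therefore satisfies $\|\mathcal B\Pi e\|\ge\frac12M^{-r/2}$. Take the first such $e$ in a fixed order, and put $u=M^{-r/2}\Pi e$. This choice is measurable, and
\[
\|u\|_\infty\le1,\qquad\|\mathcal Bu\|\ge\tfrac12M^{-r}.
\]

By Eq.~(\ref{eq:resD}),
\[
\mathcal Bu(\xi,\kappa)=\frac{N\xi}{i\,a_0}\,\frac{\beta z}{2\pi i}\oint_\Gamma D_u(h,\kappa)\,\varphi_\xi(z/h)\,\frac{dh}h .
\]
On $\Gamma$ we have $|z/h|\le2$, so $|\varphi_\xi(z/h)|\le e^{CN}$ by (F1). Consequently,
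\[
\sup_{\Gamma\times\mathcal K}|D_u|\ge e^{-C_2N}.
\]
Suppose that $E=\{\theta\in\Theta:|D_u(\theta)|<2^{-b/8}\}$ has probability greater than $1/16$. The density of $\theta$ is bounded, so the volume of $E$ is at least a positive constant. Since $|D_u|\le CJ$ on $\mathcal V$, (F3) gives
\[
e^{-C_2N}\le CJ\,2^{-\gamma b/8}.
\]
With $\sigma=\gamma\ln2/(16C_2)$, this is false for large $b$.
\end{proof}

\subsubsection{Construction of distinguishable inputs}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cap}]
Take $r=\min\{k,d\}$. Let $\ell=k$ if $k$ is finite, and $\ell=d$ otherwise. We call $u\in\mathcal S$ \emph{neutral} if it satisfies the following condition. For $r=1$, we require $\int u\,dw=\int\bar w\,u\,dw=0$. For $r\ge2$, we require all one-dimensional marginals of $u$ to vanish. These are $2$ and at most $rM$ linear constraints, respectively. In either case their number is at most $c_1N^r/2$ for large $b$.

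\emph{Step 1: a triangular system.} Put $n'=\min\{n,\lfloor c_1N^r/2\rfloor\}$. For $i=1,\dots,n'$, let $u_i$ be the function given by Lemma~\ref{lem:resolve} for the subspace
\[
\mathcal L_i=\{u\in\mathcal S:\ u\text{ is neutral and }D_u(\theta_j)=0\text{ for all }j<i\}.
\]
It depends only on $\theta_1,\dots,\theta_{i-1}$. Call $i$ good if $|D_{u_i}(\theta_i)|\ge2^{-b/8}$. Given the earlier synapses, $i$ fails to be good with probability at most $1/16$. By a union bound over subsets, the probability of at least $n'/2$ failures is at most $2^{n'}16^{-n'/2}=2^{-n'}$. Assume from now on that at least $n'/2$ indices are good.

\emph{Step 2: the inputs.} For each good $i$, choose a multiple $s_i$ of $2^{-b/8}$ in $[0,1/n']$, and set $s_i=0$ for the other indices. Since $n'\le Cb^5$, there are at least $2^{bn'/20}$ such vectors $s$ for large $b$. The function $1+\sum_is_iu_i$ is a probability density on $\mathcal W$. Let $\nu_s$ be the law of $\bar w$ under this density.

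Let $P_s$ be the stationary train whose blocks are chosen independently as follows. With probability $p=2^{-b/2}$ the block is a motif drawn from $\nu_s$, and otherwise it is regular. Then $P_s\in\mathcal M_\ell$. It is ergodic, being a factor of a suspension flow over an independent sequence. By neutrality, the mean block duration $L\le\ell T_+$ does not depend on $s$.

\emph{Step 3: their weights.} Let $Q_*$ be the value of $Q$ when all blocks are regular. Let $Q_j(w)$ be its value when $B_j$ is the motif $w$ and all other blocks are regular. Two or more motifs occur among $B_0,\dots,B_{J-1}$ with probability $O(p^2J^2)$. Lemma~\ref{lem:memory}(i) therefore gives
\begin{align*}
\av Q&=(1-pJ)Q_*+p\sum_{j<J}\int Q_j\,d\nu_s+O(p^2J^2+q^J),\\
D(\theta;w)&=\sum_{j<J}Q_j(w)+O(Jq^J).
\end{align*}
By Eq.~(\ref{eq:palm}), uniformly in $\theta\in\Theta$ and in $s,s'$,
\begin{equation}
L\,\bigl[\av W_{P_s}(\theta)-\av W_{P_{s'}}(\theta)\bigr]=p\sum_j(s_j-s_j')\,D_{u_j}(\theta)+O(b^22^{-b}).
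\label{eq:linear}
\end{equation}

Let $s\ne s'$, and let $i$ be the first index at which they differ. Evaluate Eq.~(\ref{eq:linear}) at $\theta_i$. The terms with $j<i$ vanish by the choice of $i$, and those with $j>i$ vanish because $u_j\in\mathcal L_j$. The index $i$ is good, so the remaining term has modulus at least $2^{-b/2}2^{-b/8}2^{-b/8}$. Thus, for large $b$,
\[
\bigl|\av W_{P_s}(\theta_i)-\av W_{P_{s'}}(\theta_i)\bigr|\ge\frac{2^{-3b/4}-Cb^22^{-b}}{\ell T_+}\ge2^{-b}.
\]
The inputs $P_s$ are pairwise distinguished. Hence $\Capa(\mathcal M_k)\ge bn'/20$ with probability at least $1-2^{-n'}$, and $n'\ge\min\{n,cb^r\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Repeat the construction with $r=d$ and $\ell=d(m+1)$, placing $m$ intervals of length $T_*$ before each free position. Any $m$ consecutive ISIs then contain at most one free position, even across a block boundary. By neutrality, the law of the interval at that position does not depend on $s$. Averaging over the starting position within a block shows that the joint law of $m$ consecutive ISIs does not depend on $s$. Neither does the rate $\ell/L$.
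\end{proof}

\subsection{Derivation of the input law from the weights under rhythmic background activity}\label{sec:rhythm}

The argument combines Lemma~\ref{lem:moments} with the ideas of polyspectra \cite{Brillinger} and of probing a nonlinear system by sums of sinusoids \cite{Victor}.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Under Eq.~(\ref{eq:full}), $Ca=GY_U$, where
\[
Y_U(0)=\int_{-\infty}^0e^{\lambda t}\,H_0\bigl(V_0(t)+U(t+\Phi)\bigr)\,g(A(t))\,dt .
\]
The process $Y_U$ is stationary, continuous and positive. It is bounded by a constant common to both trains. After rescaling, Lemma~\ref{lem:moments} shows that the weights determine $\av{Y_U(0)^j}$ for every $j\ge1$ and every allowed $U$.

Put $Z(t)=H_0'(V_0(t))\,g(A(t))$. Differentiating $\av{Y_U(0)}$ with respect to a constant $U$ at $U=0$ gives $\av{Z(0)}/\lambda$. For $j\ge2$, take $U=s_1U_1+\dots+s_jU_j$, where the $U_i$ have rational angular frequencies at most $\omega_0$. The mixed derivative at $s=0$ is
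\begin{equation}
\partial_{s_1}\cdots\partial_{s_j}\av{Y_U(0)^j}=\int\Bigl\langle\prod_{i=1}^jU_i(t_i+\Phi)\Bigr\rangle\,\mathfrak m_j(dt_1\cdots dt_j),
\label{eq:deriv}
\end{equation}
where $\mathfrak m_j$ is a finite signed measure on $(-\infty,0]^j$ that does not depend on the $U_i$. Here we used the independence of $\Phi$. The terms in which each factor $Y_U(0)$ is differentiated once contribute to $\mathfrak m_j$ the density
\begin{equation}
j!\;e^{\lambda(t_1+\dots+t_j)}\av{Z(t_1)\cdots Z(t_j)} .
\label{eq:density}
\end{equation}
In every other term, some factor is differentiated at least twice, so two of the $U_i$ are evaluated at the same time. These terms give a measure carried by the hyperplanes $t_i=t_{i'}$, $i\ne i'$. Each derivative of $H_0$ is bounded on the range of the potential. This justifies the differentiation and shows that $|\mathfrak m_j|$ has an exponential moment.

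By multilinearity, the right side of Eq.~(\ref{eq:deriv}) is also determined for complex exponentials $U_i$ with rational angular frequencies $\omega_i\in[-\omega_0,\omega_0]$. If $\omega_1+\dots+\omega_j=0$, the phase $\Phi$ cancels. What remains is the Fourier transform, at $(\omega_1,\dots,\omega_{j-1})$, of the image of $\mathfrak m_j$ under
\[
(t_1,\dots,t_j)\longmapsto(y_1,\dots,y_{j-1})=(t_1-t_j,\dots,t_{j-1}-t_j).
\]
This transform is real analytic and is known on a dense subset of a neighborhood of $0$. The image measure is therefore determined.

The hyperplanes $t_i=t_{i'}$ map to null sets. By Eq.~(\ref{eq:density}) and stationarity, the absolutely continuous part of the image has density
\[
j!\,\av{Z(y_1)\cdots Z(y_{j-1})Z(0)}\int_{-\infty}^{-\max\{0,y_1,\dots,y_{j-1}\}}e^{\lambda(jt+y_1+\dots+y_{j-1})}\,dt .
\]
The integral is known and positive, so the moment function of $Z$ is determined almost everywhere. A fixed time is almost surely not a spike time, so $Z$ is continuous in probability. As $Z$ is bounded, its moment functions are continuous, and they are determined everywhere. They in turn determine the law of the bounded process $Z$, whose paths are right-continuous with left limits.

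Finally,
\[
\frac{H_0'(V)}{H_0(V)}=\frac{0.062}{1+e^{0.062V}}-\frac1{130-V}
\]
is decreasing for $V<130$ and positive at $V=27$. Thus $H_0'(V_0(t))$ is positive and continuous. The factor $g(A(t))$ jumps at every spike and is continuous elsewhere. The spike times are therefore exactly the jump times of $Z$, and their law is determined.
\end{proof}

\end{document}
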